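\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sL}{\mathsf L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\LARGE A short proof of consistency for the generative bootstrap}
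\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran, Ye, Ding and Han showed that resampling from a fitted generative model gives a consistent bootstrap both for regular M-estimators and for isotonic regression, where Efron's bootstrap fails. This paper derives both theorems from textbook facts about sums of independent random variables. The first needs two Taylor expansions. The second reduces to comparing the minima of two independent random walks. The proofs use no entropy bound, no preliminary rate of convergence, no argmax theorem, and no existing limit theorem for either estimator.
\end{abstract}

\section{Introduction}

The bootstrap of \citet{efron} works when a small change in the sampling distribution leaves the limit law of an estimator unchanged. This explanation goes back to \citet{bickel} and \citet{beran}. What counts as small depends on the estimator. For smooth estimators, weak convergence is essentially enough. For monotone function estimators a derivative must converge as well, which is why smoothing can repair the bootstrap in such problems \citep{kosorok,sen}.

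Recently, \citet{tran} developed a theory for resampling from a {\it generative model}. Their two central results, Theorems 3.1 and 4.1, establish bootstrap consistency for regular M-estimators and for isotonic regression. The first is proved through an entropy integral, a rate theorem, and an asymptotic equicontinuity argument. The second is proved through the max-min formula. That proof requires a uniform bias expansion, a uniform central limit theorem for local averages, and upper and lower bounds on the optimal averaging window, and it imports the limit theory for the original sample from \citet{hankato}.

This paper gives shorter proofs. We fix the fitted generator at the outset, so that a single argument about independent samples covers the bootstrap data and the original data together. Then
\begin{itemize}
\item[(a)] for M-estimators, we expand the objective and its gradient around an exact sample maximizer;
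\item[(b)] for isotonic regression, we decide whether the fit at a point lies below a given level by comparing the minima of two random walks, one running to each side of that point.
\end{itemize}
Given the covariates, the two walks in (b) are independent. It therefore suffices to find the limit law of one real random variable, the minimum of a one-sided walk. This takes the invariance principle and one maximal inequality.

The isotonic theorem is obtained under a subset of its original assumptions. For the M-estimation theorem, we state explicitly a continuity condition and a nondegeneracy condition that the original proof also uses. Two examples show that the theorem is false if either is left out; see Remark~\ref{rem:two}. Checking the hypotheses for particular architectures \citep[Section 5]{tran} is a separate question, which we do not revisit.

Section~\ref{sec:frame} sets up the framework and reviews earlier work. Sections~\ref{sec:reg} and~\ref{sec:iso} state the two theorems, and Section~\ref{sec:proofs} proves them. Four short lemmas for the isotonic case are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:aux} records the classical results that we cite and gives the two examples.

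\section{Generative modeling-based bootstrap}\label{sec:frame}

\subsection{A general framework}

We follow the setup of \citet{tran}. The data $Z,Z_1,Z_2,\ldots\in\R^p$ are independent with unknown law $\P_Z$. The noise variables $U_1,U_2,\ldots$ and $\tilde U_1,\tilde U_2,\ldots$ are independent with known law $\P_U$, and are independent of the data. A {\it generator} $\hat G_n$ is fitted to $\{(Z_i,U_i)\}_{i\le n}$, and the bootstrap sample is $\tilde Z_i=\hat G_n(\tilde U_i)$, $i\le n$. Let $\cO$ be the $\sigma$-field generated by all the $Z_i$ and $U_i$. Given $\cO$, the bootstrap sample is i.i.d.\ from the pushforward law
\[
\Q_n:=\hat G_n\#\P_U .
\]
All estimators are taken to be measurable. Both theorems use the following condition.

\begin{assumption}[Generator, I]\label{ass:gen}
Assume that:
\begin{enumerate}[label=(\alph*)]
\item a nonrandom compact set $\cC\subset\R^p$ contains the support of $\P_Z$ and, almost surely, the support of every $\Q_n$;
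\item the Wasserstein-1 distance satisfies $\mathsf W_1(\Q_n,\P_Z)=o_\P(1)$.
\end{enumerate}
\end{assumption}

This follows from Assumption 3.3 of \citet{tran} and their compactness assumption on the data, with $\cC=\mathcal Z\cup\tilde{\mathcal Z}$ in their notation.

\subsection{Discussion}

The individual ingredients of our proofs are known. Reducing bootstrap consistency to a limit theorem along nonrandom sequences of laws is the method of \citet{beran}, and \citet{sen} use triangular arrays in the same way for the Grenander estimator. Our treatment of M-estimators adapts the classical Taylor argument \citep[Section 5.6]{vdv}. The subsequence principle and the Arzel\`a--Ascoli theorem both appear in \citet{tran}; we apply them earlier, so that the compactness argument concerns nonrandom functions. \citet{linhan} have since studied the generative bootstrap at the level of empirical processes, which we do not need.

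For isotonic regression, working with partial sums of the ordered responses and discarding distant observations by a maximal inequality go back to \citet{brunk} and \citet{wright}. The closest limit theorem is Theorem 2.2 of \citet{mallick}, which treats triangular arrays and allows far more general local shapes. Apart from the removal of covariates outside the design interval, it contains the triangular-array limit derived below, and we do not claim that limit as new. Their argument localizes the estimator, expresses the limit as the slope of a greatest convex minorant, and treats the continuity of its law separately.

The other standard route starts from the switch relation of \citet{groeneboom}, of which our Lemma~\ref{lem:switch} is a version. As laid out by \citet{cjn}, it goes on to study the {\it location} of a minimum. This calls for a localized empirical process, tightness of its minimizer, an argmax theorem, and continuity of the law of the limiting minimizer; on the last point see also \citet{ccjn}. We work with the {\it values} of two one-sided minima instead. Splitting a two-sided process into independent halves is an old device \citep{chernoff,hinkley}. Its advantage here is that a minimum value is a continuous function of the path, and that ties between independent minima are easy to exclude. Our contribution is to combine these ideas into a short and complete proof.

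\section{Theory for regular M-estimators}\label{sec:reg}

Let $\sL(\eta,z)$ be a real-valued objective function with parameter $\eta\in\cK\subset\R^q$. Write $\dot\sL$ and $\ddot\sL$ for its gradient and Hessian in $\eta$.

\begin{assumption}[Objective function]\label{ass:obj}
Assume that:
\begin{enumerate}[label=(\alph*)]
\item $\cK$ is compact and convex, and $\sL,\dot\sL,\ddot\sL$ exist and are continuous on $\cK\times\cC$;
\item $\eta\mapsto\E[\sL(\eta,Z)]$ has a unique maximizer $\eta_0$ in $\cK$, which is an interior point;
\item $A:=-\E[\ddot\sL(\eta_0,Z)]$ is invertible.
\end{enumerate}
\end{assumption}

\begin{assumption}[M-estimators]\label{ass:est}
The estimators $\hat\eta_n,\tilde\eta_n\in\cK$ satisfy
\[
\max_{\eta\in\cK}\sum_{i=1}^n\big\{\sL(\eta,Z_i)-\sL(\hat\eta_n,Z_i)\big\}=o_\P(1),
\qquad
\Delta_n:=\max_{\eta\in\cK}\sum_{i=1}^n\big\{\sL(\eta,\tilde Z_i)-\sL(\tilde\eta_n,\tilde Z_i)\big\}=o_\P(1).
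\]
\end{assumption}

These conditions are drawn from Assumptions 3.4--3.6 of \citet{tran}; we do not need to assume that the estimators are consistent. Let $\tilde\eta_0$, which depends on $n$, be an $\cO$-measurable maximizer of $\eta\mapsto\int\sL(\eta,z)\dd\Q_n(z)$ over $\cK$. Put
\[
\Omega:=\E\big[\dot\sL(\eta_0,Z)\dot\sL(\eta_0,Z)^\top\big],\qquad \Sigma:=A^{-1}\Omega A^{-1}.
\]

\begin{theorem}[Regular M-estimators; Theorem 3.1 of \citealp{tran}]\label{thm:reg}
Suppose that Assumptions \ref{ass:gen}, \ref{ass:obj} and \ref{ass:est} hold. Then the law of $\sqrt n(\hat\eta_n-\eta_0)$ converges weakly to $N(0,\Sigma)$, and so does, in probability, the conditional law of $\sqrt n(\tilde\eta_n-\tilde\eta_0)$ given $\cO$. If the diagonal entries of $\Sigma$ are positive, then
\begin{equation}\label{eq:reg}
\sup_{t\in\R^q}\Big|\P\big(\sqrt n(\tilde\eta_n-\tilde\eta_0)\le t\mid\cO\big)-\P\big(\sqrt n(\hat\eta_n-\eta_0)\le t\big)\Big|=o_\P(1).
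\end{equation}
\end{theorem}

\begin{remark}\label{rem:two}
The statement differs from the printed one in two places. First, Assumption 3.4 of \citet{tran} lists continuity in $\eta$ and in $z$ separately. Their proofs read it as joint continuity (see the proof of their Lemma 8.2), and so do we. Second, they list no condition on $\Sigma$, but Step 3 of their proof takes the limiting variance in an arbitrary direction to be nonzero, which amounts to $\Sigma$ being positive definite. We need only a positive diagonal, and only for \eqref{eq:reg}. Examples~\ref{ex:deg} and~\ref{ex:sep} show that neither condition can be omitted.
\end{remark}

\section{Theory for isotonic regression}\label{sec:iso}

Now let $Z=(X,Y)$, where $X$ takes values in a known compact interval $\cX$, and fix an interior point $x_0$ of $\cX$. Write $\tilde Z_i=(\tilde X_i,\tilde Y_i)$. The estimator $\hat f_n$ and its bootstrap version $\tilde f_n$ minimize, respectively,
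\[
\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2\qquad\text{and}\qquad\sum_{i:\,\tilde X_i\in\cX}\big(\tilde Y_i-f(\tilde X_i)\big)^2
\]
over nondecreasing $f:\cX\to\R$. They are determined only at the design points, and any monotone extension is allowed.

\begin{assumption}[Data space]\label{ass:data}
Assume that:
\begin{enumerate}[label=(\alph*)]
\item $Y=f_0(X)+\xi$, where $\xi$ is independent of $X$ and has mean zero and variance $\sigma^2>0$;
\item $f_0$ is continuously differentiable, with $f_0'>0$ on $\cX$;
\item $Z$ has a density $p_Z$ that is twice continuously differentiable on $\cX\times\R$, and the marginal density $p_X(x)=\int p_Z(x,y)\dd y$ is positive on $\cX$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Generator, II]\label{ass:smooth}
There is a constant $\tilde K$ such that, almost surely and for all large $n$, the law $\Q_n$ has a density $q_n$ that is twice continuously differentiable on $\cX\times\R$, and $|q_n|$, $|\partial_xq_n|$ and $|\partial_x^2q_n|$ are at most $\tilde K$ on that strip.
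\end{assumption}

These conditions follow from Assumptions 4.1 and 4.2 of \citet{tran}. Their bounds are stated on the support of $\Q_n$, but a density that is continuous on the strip vanishes on the rest of the strip, together with its derivatives. For $x\in\cX$, define
\begin{equation}\label{eq:moments}
m_{n,j}(x):=\int y^jq_n(x,y)\dd y,\qquad p_n:=m_{n,0},\qquad g_n:=\frac{m_{n,1}}{m_{n,0}},\qquad v_n:=\frac{m_{n,2}}{m_{n,0}}-g_n^2 .
\end{equation}
Thus $p_n$, $g_n$ and $v_n$ are the covariate density, the regression function and the conditional variance under $\Q_n$; the ratios are set to zero where $p_n=0$. The function $g_n$ is denoted by $\tilde f_0$ in \citet{tran}.

\begin{theorem}[Isotonic regression; Theorem 4.1 of \citealp{tran}]\label{thm:iso}
Under Assumptions \ref{ass:gen}, \ref{ass:data} and \ref{ass:smooth},
\[
\sup_{t\in\R}\Big|\P\big(n^{1/3}(\tilde f_n(x_0)-g_n(x_0))\le t\mid\cO\big)-\P\big(n^{1/3}(\hat f_n(x_0)-f_0(x_0))\le t\big)\Big|=o_\P(1).
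\]
\end{theorem}

\section{Proofs of main theorems}\label{sec:proofs}

We write $\Rightarrow$ for weak convergence and $\Q h$ for $\int h\dd\Q$. Both proofs begin with the same reduction.

A sequence of random variables tends to zero in probability if every subsequence has a further subsequence tending to zero almost surely. By Assumption~\ref{ass:gen}, every subsequence has a further one along which $\Q_n\Rightarrow\P_Z$ almost surely. Pass to it and condition on $\cO$. For almost every realization, we are then in the following {\it frozen setting}:
\begin{quote}
the $\Q_n$ are nonrandom laws on $\cC$ with $\Q_n\Rightarrow\P_Z$, and $\tilde Z_1,\ldots,\tilde Z_n$ are i.i.d.\ from $\Q_n$.
\end{quote}
Here $n$ tends to infinity along the chosen subsequence. The original sample is the special case $\Q_n=\P_Z$. It thus suffices to show that, in the frozen setting, the centered and scaled estimator has a weak limit that does not depend on the sequence $(\Q_n)$. When that limit has a continuous distribution function, P\'olya's theorem (Lemma~\ref{lem:polya}) gives uniformity in $t$.

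\subsection{Proof of Theorem \ref{thm:reg}}

\begin{proof}
Since $\E[\min(\Delta_n,1)\mid\cO]\to0$ in $L^1$, we may choose the subsequence so that this convergence also holds almost surely. Then $\Delta_n=o_\P(1)$ in the frozen setting, where we now work. Let $\Pn$ be the empirical measure of $\tilde Z_1,\ldots,\tilde Z_n$, and let $\eta_n^*$ be an exact maximizer of $\Pn\sL(\eta,\cdot)$ over $\cK$, say the lexicographically smallest.

\medskip\noindent\textbf{Step 1: Show consistency.}
For every continuous $h:\cK\times\cC\to\R$,
\begin{equation}\label{eq:ulln}
\sup_{\eta\in\cK}\big|(\Q_n-\P_Z)h(\eta,\cdot)\big|\to0,\qquad
\sup_{\eta\in\cK}\big|(\Pn-\P_Z)h(\eta,\cdot)\big|=o_\P(1).
\end{equation}
For a single $\eta$, this follows from weak convergence and Chebyshev's inequality. It extends to the supremum because, by uniform continuity, finitely many of the functions $h(\eta,\cdot)$ approximate all the others in the supremum norm to any given accuracy.

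Taking $h=\sL$ shows that each of $\tilde\eta_0$, $\tilde\eta_n$ and $\eta_n^*$ maximizes $\P_Z\sL(\eta,\cdot)$ up to $o_\P(1)$. That function is continuous on a compact set and has the unique maximizer $\eta_0$, so all three points tend to $\eta_0$ in probability. With probability tending to one they lie in an open ball inside $\cK$, and then
\[
\Q_n\dot\sL(\tilde\eta_0,\cdot)=0,\qquad \Pn\dot\sL(\eta_n^*,\cdot)=0.
\]

\medskip\noindent\textbf{Step 2: Expand around the exact maximizer.}
By \eqref{eq:ulln} for the entries of $\ddot\sL$, we have $-\Pn\ddot\sL(\eta,\cdot)=A+o_\P(1)$ uniformly over the convex hull of the three points. Taylor's formula at $\eta_n^*$, applied to the objective and to its gradient, gives
\begin{align*}
\Delta_n/n&=\tfrac12(\tilde\eta_n-\eta_n^*)^\top\{A+o_\P(1)\}(\tilde\eta_n-\eta_n^*),\\
\Pn\dot\sL(\tilde\eta_0,\cdot)&=\{A+o_\P(1)\}(\eta_n^*-\tilde\eta_0).
\end{align*}
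The matrix $A$ is positive definite, because it is invertible and $\eta_0$ is an interior maximizer. So the first line yields $\sqrt n(\tilde\eta_n-\eta_n^*)=o_\P(1)$.

In the second line, the summands $\dot\sL(\tilde\eta_0,\tilde Z_i)$ are i.i.d., centered and uniformly bounded. Their covariance tends to $\Omega$, by \eqref{eq:ulln} for the entries of $\dot\sL\dot\sL^\top$. Lemma~\ref{lem:clt}(a) gives $\sqrt n\,\Pn\dot\sL(\tilde\eta_0,\cdot)\Rightarrow N(0,\Omega)$, and Slutsky's lemma gives $\sqrt n(\tilde\eta_n-\tilde\eta_0)\Rightarrow N(0,\Sigma)$. If $\Sigma$ has a positive diagonal, no marginal of this limit has an atom. Its distribution function is then continuous, and \eqref{eq:reg} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}

Put $\kappa:=f_0'(x_0)/p_X(x_0)>0$. For independent standard Brownian motions $B^+$ and $B^-$, define
\begin{equation}\label{eq:limit}
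M^\pm(t):=\min_{s\ge0}\big\{\sigma B^\pm(s)+\kappa s^2/2-ts\big\},\qquad H(t):=\P\big(M^+(t)<M^-(-t)\big).
\end{equation}

\begin{proof}
By Lemma~\ref{lem:limit}, $H$ is a continuous distribution function. The constant sequence $\Q_n=\P_Z$ satisfies Assumption~\ref{ass:smooth}, with $g_n=f_0$. It therefore suffices to prove, in the frozen setting and for each fixed $t$, that
\begin{equation}\label{eq:goal}
\P\big(\tilde f_n(x_0)\le a_n\big)\to H(t),\qquad\text{where } a_n:=g_n(x_0)+tn^{-1/3}.
\end{equation}
By Lemma~\ref{lem:moments}, $p_n\to p_X$, $g_n'\to f_0'$ and $v_n\to\sigma^2$ uniformly on $\cX$. In particular, for large $n$, the function $g_n$ is increasing on $\cX$ and $p_n$ is bounded below there by a positive constant. Set $N:=n^{2/3}$.

\medskip\noindent\textbf{Step 1: Fix the covariates.}
Let $F_n$ be the distribution function of $\tilde X_1$. Call the design $(\tilde X_1,\ldots,\tilde X_n)$ {\it good} if its points are distinct and different from $x_0$, and its empirical distribution function is uniformly within $n^{-2/5}$ of $F_n$. By Lemma~\ref{lem:dkw}, the design is good with probability tending to one. Fix an arbitrary sequence of good designs and condition on them. The responses are then independent, and the one at $x\in\cX$ has mean $g_n(x)$ and variance $v_n(x)$.

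Label the design points in $\cX$ outward from $x_0$,
\[
x^-_{J^-}<\cdots<x_1^-<x_0<x_1^+<\cdots<x^+_{J^+},
\]
and let $Y_j^\pm$ be the corresponding responses. Since the design is good,
\[
|F_n(x_j^\pm)-F_n(x_0)|=j/n+O(n^{-2/5})\qquad\text{uniformly in } j.
\]
The lower bound on $p_n=F_n'$ shows that $J^\pm$ are of order $n$ and that, for each fixed $T>0$, $x_j^\pm\to x_0$ uniformly over $j\le TN$. The mean value theorem now gives, uniformly over these $j$,
\begin{equation}\label{eq:drift}
n^{1/3}|g_n(x_j^\pm)-g_n(x_0)|=\{\kappa+o(1)\}\,n^{1/3}|F_n(x_j^\pm)-F_n(x_0)|=\kappa j/N+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: Compare two independent minima.}
Define
\[
V_j^\pm:=\pm(Y_j^\pm-a_n),\qquad R^\pm:=\min_{0\le k\le J^\pm}\sum_{j=1}^kV_j^\pm .
\]
By Lemma~\ref{lem:switch},
\begin{equation}\label{eq:sandwich}
\{R^+<R^-\}\subseteq\{\tilde f_n(x_0)\le a_n\}\subseteq\{R^+\le R^-\}.
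\end{equation}
The steps $V_j^\pm$ are independent, and they are uniformly bounded because $\cC$ is compact. Their means
\[
\E[V_j^\pm]=|g_n(x_j^\pm)-g_n(x_0)|\mp tn^{-1/3}
\]
are nondecreasing in $j$. By Step 1, uniformly over $j\le TN$,
\[
\sqrt N\,\E[V_j^\pm]=\kappa j/N\mp t+o(1),\qquad \Var(V_j^\pm)=\sigma^2+o(1).
\]
So Lemma~\ref{lem:walk} applies to each walk. The walks are independent, and hence
\[
N^{-1/2}(R^+,R^-)\Rightarrow\big(M^+(t),M^-(-t)\big).
\]
A tie in the limit has probability zero by Lemma~\ref{lem:limit}. The conditional probabilities of both outer events in \eqref{eq:sandwich} therefore tend to $H(t)$. Since the sequence of good designs was arbitrary, this convergence is uniform over good designs. Integrating over the design proves \eqref{eq:goal}.
\end{proof}

\section{Supporting lemmas}\label{sec:lemmas}

The first lemma is the only place where the derivative bounds on $q_n$ are used.

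\begin{lemma}\label{lem:moments}
In the frozen setting, under Assumptions \ref{ass:data} and \ref{ass:smooth}, we have $p_n\to p_X$, $g_n'\to f_0'$ and $v_n\to\sigma^2$ uniformly on $\cX$.
\end{lemma}

\begin{proof}
Fix $j\in\{0,1,2\}$ and let $m_j(x):=\int y^jp_Z(x,y)\dd y$. The integral defining $m_{n,j}$ in \eqref{eq:moments} runs over a fixed bounded interval, so $m_{n,j}$ and its first two derivatives are bounded uniformly in large $n$. By the Arzel\`a--Ascoli theorem, the sequence is relatively compact in $C^1(\cX)$. For every continuous $\varphi:\R\to\R$ that vanishes outside $\cX$, weak convergence on $\cC$ gives
\[
\int_\cX\varphi\,m_{n,j}\dd x=\int\varphi(x)y^j\dd\Q_n\to\int\varphi(x)y^j\dd\P_Z=\int_\cX\varphi\,m_j\dd x.
\]
Thus $m_j$ is the only limit point, and $m_{n,j}\to m_j$ in $C^1(\cX)$. The claims follow because $m_0=p_X$ is bounded away from zero, $m_1=f_0p_X$, and $m_2=(f_0^2+\sigma^2)p_X$.
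\end{proof}

The second is the switch relation of \citet{groeneboom}, written in terms of minimum values.

\begin{lemma}\label{lem:switch}
Let $u_1<\cdots<u_r<x_0<u_{r+1}<\cdots<u_m$ be points of $\cX$, and let $f$ minimize $\sum_i(y_i-f(u_i))^2$ over nondecreasing functions on $\cX$. For $a\in\R$ and $0\le k\le m$, put $S_k:=\sum_{i\le k}(y_i-a)$, and let
\[
R^+:=\min_{k\ge r}(S_k-S_r),\qquad R^-:=\min_{k\le r}(S_k-S_r).
\]
If $f(x_0)\le a$, then $R^+\le R^-$. If $f(x_0)>a$, then $R^-\le R^+$.
\end{lemma}

\begin{proof}
Write $\theta_i:=f(u_i)$ and $e_k:=\sum_{i\le k}(y_i-\theta_i)$. Lowering $\theta_1,\ldots,\theta_k$ by $\epsilon>0$ preserves monotonicity and changes the sum of squares by $2\epsilon e_k+k\epsilon^2$. Hence $e_k\ge0$ for every $k$. For $k^*:=\#\{i:\theta_i\le a\}$, the first $k^*$ values can also be raised slightly, so $e_{k^*}=0$. Both terms on the right of
\[
S_k=e_k+\sum_{i\le k}(\theta_i-a)
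\]
are thus smallest at $k=k^*$, and $k^*$ minimizes $S_k$. Finally, $f(x_0)\le a$ forces $k^*\ge r$, while $f(x_0)>a$ forces $k^*\le r$.
\end{proof}

The third gives the limit law of a one-sided minimum. From here on, $(B,M)$ stands for either of the pairs $(B^\pm,M^\pm)$ in \eqref{eq:limit}. Almost surely $B(s)/s\to0$ as $s\to\infty$, so the minimum $M(t)$ is finite and attained for every $t$.

\begin{lemma}\label{lem:walk}
For each $n$, let $V_1,\ldots,V_J$ be independent, with nondecreasing means and with $|V_j|\le c$ for a fixed constant $c$. Suppose that $N\to\infty$ and $J/N\to\infty$ as $n\to\infty$, and that for every $T>0$, uniformly over $j\le TN$,
\[
\sqrt N\,\E[V_j]=\kappa j/N-t+o(1),\qquad\Var(V_j)=\sigma^2+o(1).
\]
Then the partial sums $S_k:=\sum_{j\le k}V_j$ satisfy $N^{-1/2}\min_{0\le k\le J}S_k\Rightarrow M(t)$.
\end{lemma}

\begin{proof}
Fix $T>0$ with $\kappa T/2-t>1$, and put $K:=\lfloor TN\rfloor$. Summing the means gives $N^{-1/2}\E[S_{\lfloor sN\rfloor}]\to\kappa s^2/2-ts$ uniformly on $[0,T]$. The infimum is a continuous function of the path, so the invariance principle (Lemma~\ref{lem:clt}(b)) yields
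\[
N^{-1/2}\min_{0\le k\le K}S_k\Rightarrow M_T:=\min_{0\le s\le T}\big\{\sigma B(s)+\kappa s^2/2-ts\big\}.
\]
The averages $\E[S_k]/k$ are nondecreasing in $k$, and $\sqrt N\,\E[S_K]/K\to\kappa T/2-t>1$. For large $n$, therefore, $\E[S_k]\ge k/\sqrt N$ for all $k\ge K$. Since $S_0=0$, the minima over $k\le K$ and over $k\le J$ can differ only if $S_k<0$ for some $k>K$. By the H\'ajek--R\'enyi inequality (Lemma~\ref{lem:hr}), this has probability at most
\[
\P\Big(\max_{K\le k\le J}\frac{|S_k-\E[S_k]|}{k}\ge N^{-1/2}\Big)\le\frac{2c^2N}{K}\to\frac{2c^2}{T}.
\]
As $T\to\infty$, this bound tends to zero and $M_T\to M(t)$ almost surely, which proves the claim.
\end{proof}

The last lemma excludes ties. Its argument is the familiar one for showing that the local extrema of Brownian motion are distinct \citep[Chapter 2]{morters}.

\begin{lemma}\label{lem:limit}
For every $t$, $\P(M^+(t)=M^-(-t))=0$. Moreover, $H$ is a continuous distribution function.
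\end{lemma}

\begin{proof}
Almost surely $\liminf_{s\downarrow0}B(s)/s=-\infty$, so $M(t)$ is negative and is attained at a positive time. It therefore equals one of the countably many variables
\[
\sigma B(r)+\min_{s\ge r}\big\{\sigma(B(s)-B(r))+\kappa s^2/2-ts\big\},\qquad r>0\text{ rational}.
\]
Each is a nondegenerate normal variable plus an independent one, and so has no atom. Hence $M(t)$ has no atom, and the first claim follows from the independence of $B^+$ and $B^-$.

The map $t\mapsto M(t)$ is nonincreasing. It is finite and concave, being a minimum of affine functions, and so it is continuous. Also $M(t)\le\sigma B(1)+\kappa/2-t\to-\infty$ as $t\to\infty$. Thus $D(t):=M^+(t)-M^-(-t)$ is continuous and nonincreasing, and runs from $+\infty$ to $-\infty$. Since $\P(D(t)=0)=0$ for every $t$, bounded convergence shows that $H(t)=\P(D(t)<0)$ is a continuous distribution function.
\end{proof}

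\section{Auxiliary results}\label{sec:aux}

\subsection{Classical results}

The following standard results are stated in the special cases that we use.

\begin{lemma}[P\'olya; Lemma 2.11 of \citealp{vdv}]\label{lem:polya}
If $W_n\Rightarrow W$ in $\R^q$ and $W$ has a continuous distribution function, then $\sup_t|\P(W_n\le t)-\P(W\le t)|\to0$.
\end{lemma}

\begin{lemma}[Central limit theorem and invariance principle]\label{lem:clt}
For each $n$, let $\zeta_{n,1},\zeta_{n,2},\ldots$ be independent, centered, and bounded by a constant that does not depend on $n$.
\begin{enumerate}[label=(\alph*)]
\item \textup{\citep[Proposition 2.27]{vdv}} If each row consists of identically distributed vectors and $\Var(\zeta_{n,1})\to\Omega$, then $n^{-1/2}\sum_{j\le n}\zeta_{n,j}\Rightarrow N(0,\Omega)$.
\item \textup{(\citealp{prokhorov}; see also \citealp[Section 18]{billingsley})} If the variables are real, $N=N_n\to\infty$, and $\max_{j\le TN}|\Var(\zeta_{n,j})-\sigma^2|\to0$, then the process $s\mapsto N^{-1/2}\sum_{j\le sN}\zeta_{n,j}$ converges weakly to $\sigma B$ in the Skorokhod space $D[0,T]$.
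\end{enumerate}
\end{lemma}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz; \citealp{massart}]\label{lem:dkw}
The empirical distribution function $\hat F$ of $n$ i.i.d.\ draws from any distribution function $F$ on $\R$ satisfies $\P(\sup_x|\hat F(x)-F(x)|>\epsilon)\le2e^{-2n\epsilon^2}$ for all $\epsilon>0$.
\end{lemma}

\begin{lemma}[\citealp{hajek}]\label{lem:hr}
If $\zeta_1,\ldots,\zeta_J$ are independent and centered, with variances at most $c^2$, then for $1\le K\le J$ and $\epsilon>0$,
\[
\P\Big(\max_{K\le k\le J}\frac{|\zeta_1+\cdots+\zeta_k|}{k}\ge\epsilon\Big)\le\frac{c^2}{\epsilon^2}\Big(\frac1K+\sum_{j>K}\frac1{j^2}\Big)\le\frac{2c^2}{\epsilon^2K}.
\]
\end{lemma}

\subsection{Examples for Remark \ref{rem:two}}

These examples play no part in the proofs. In both, $\cK=[-3,3]$, $\cC=[-1,3]$, $\P_Z$ has density $1-|z|$ on $[-1,1]$, and the generator is the quantile function of
\[
\Q_n=(1-\epsilon_n)\P_Z+\epsilon_n\delta_{2+1/n},\qquad\epsilon_n:=1/(2\sqrt n),
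\]
applied to uniform noise. All maximizers are exact. Let $I_n\sim\mathrm{Binomial}(n,\epsilon_n)$ count the bootstrap observations equal to $2+1/n$. Both examples satisfy Assumptions 3.1--3.6 of \citet{tran} when these are read literally.

\begin{example}[Zero limiting variance]\label{ex:deg}
Let $\sL(\eta,z)=-(\eta-\max\{z-1,0\})^2$. Then $\hat\eta_n=\eta_0=0$, whereas $\tilde\eta_n-\tilde\eta_0=(1+1/n)(I_n/n-\epsilon_n)$. The latter is nonpositive with probability tending to $1/2$. So \eqref{eq:reg} fails at $t=0$.
\end{example}

\begin{example}[Separate continuity only]\label{ex:sep}
Let $\varphi\ge0$ be smooth, supported in $[1,2]$, and not identically zero. Put
\[
\sL(\eta,z)=-(\eta-z)^2+\frac1{z-2}\,\varphi\Big(\frac\eta{z-2}\Big)\quad\text{for }z>2,\qquad
\sL(\eta,z)=-(\eta-z)^2\quad\text{for }z\le2.
\]
For fixed $\eta$, the extra term and its $\eta$-derivatives vanish for $z$ near $2$. Hence $\sL$, $\dot\sL$ and $\ddot\sL$ are continuous in each argument separately. The estimator $\hat\eta_n$ is the sample mean, so $\sqrt n(\hat\eta_n-\eta_0)\Rightarrow N(0,1/6)$.

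The bootstrap population objective is a uniformly bounded function plus $n\epsilon_n\varphi(n\eta)$. The bootstrap sample average is a uniformly bounded function plus $I_n\varphi(n\eta)$. Both coefficients tend to infinity in probability, so $\tilde\eta_0$ and $\tilde\eta_n$ lie in $[1/n,2/n]$ with probability tending to one. Thus $\sqrt n(\tilde\eta_n-\tilde\eta_0)=o_\P(1)$, and \eqref{eq:reg} fails.
\end{example}

\end{document}
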